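# Objective Functions for Balance When the Demand Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alonso et al. balance traffic with a link cost whose slope rises from 1 to $\lambda$ at a prescribed utilisation level. We ask how small this cost can be kept when routes are fixed before the demand is known, and the levels are raised by a factor $\alpha$ in compensation. We consider symmetric networks with $n$ nodes and $\kappa$ destinations, take the worst case over demands that have a balanced solution, and measure cost in units of the total capacity below the original levels. Minimum-hop routing then costs at most $\lambda$. We prove that, for large $n$ and $\alpha\ge\ln^2 n$, the best possible guarantee is $\Theta(\min\{\lambda,\,1+\log_\alpha\kappa\})$. For every $\eta>0$ and $2\le\alpha\le n^{c(\eta)/\lambda}$ there is a network, with all nodes as destinations, in which every fixed routing costs at least $(1-\eta)\lambda$.

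## 1 Introduction

An operator who balances traffic by flow optimisation needs a demand matrix, and must optimise again when it changes. An operator who routes along minimum-hop paths needs no measurements, but may overload some links badly. A third possibility is *oblivious* routing, where paths and splitting ratios are optimised once and used for every demand.

Alonso, Abrahamsson, Ahlgren, Andersson and Kreuger [1] study an objective function that combines efficiency with balance. A unit of traffic on a link costs 1 up to a chosen utilisation level, and $\lambda$ above it. Their method assumes that the demand is known, and we ask what this knowledge is worth. Minimum-hop routing loses at most a factor $\lambda$. How far must the levels be raised before some oblivious routing does better?

We answer this for symmetric networks, in the worst case over demands that have a balanced solution. The unit of cost is the total capacity below the original levels. When all $n$ nodes are destinations and $\lambda$ is a large constant, the levels must be raised by a factor $n^{\Theta(1/\lambda)}$. More generally, with $\kappa$ destinations and a factor $\alpha\ge\ln^2n$, the best guarantee is of order $\min\{\lambda,1+\log_\alpha\kappa\}$. For polylogarithmic $\lambda$ this formula persists almost down to $\alpha=\sqrt{\ln n}+\ln\kappa$, and somewhat below that point the answer is of order $\lambda$.

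Earlier work mostly concerns costs that scale linearly with the traffic. For maximum utilisation in undirected networks, Räcke [2] obtained the ratio $O(\log n)$, which is optimal even with one destination [3]. In our setting this gives cost $O(\log n)$ once $\alpha$ is of order $\log n$. For random demands there are lower bounds of $\Omega(\log n/\log\log n)$, and of $\Omega(\sqrt{\log n})$ with one destination [4]. Englert and Räcke [5] treat $L_p$ norms, and Goyal, Olver and Shepherd [6] the cost of installed capacity. Hop-constrained oblivious routing [7, 8] controls path length and utilisation together, up to polylogarithmic factors.

A lower bound on maximum utilisation needs only one overloaded link. Ours needs an overload nearly equal to the capacity of the whole network, and we know of no earlier construction that forces this. It shares with [12] the idea of giving each demand a few short paths and making the alternatives long. The use of matrix groups over truncated polynomial rings was suggested by [13].

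Our upper bound follows the duality method of [2] and uses the random partitions of [9, 10, 11]. For $\alpha\ge\ln^2n$ it needs nothing further. For smaller $\alpha$ we regularise by two entropies at once; entropies weighted by scale also appear in [14].

Section 2 states the problem, and Section 3 collects four lemmas. The theorems and their consequences are in Section 4.

## 2 Formulation of the oblivious routing problem

We keep the model of [1]. The network is a directed graph $G=(N,E)$ with capacities $k_e>0$, a partition $\mathcal E=(E_1,\dots,E_m)$ of the edges, and levels $\mathcal L=(\ell_1,\dots,\ell_m)$. Only the following quantities will matter:

$$c_e=\ell_ik_e\quad(e\in E_i),\qquad c(S)=\sum_{e\in S}c_e,\qquad K=c(E).$$

All our networks are connected and *symmetric*: each edge $e$ has a reverse edge $\bar e$, with $c_{\bar e}=c_e$. We call such a pair a *link*.

A *solution* $y$ for a demand matrix $D$ is a multi-commodity flow that meets the demand, whether or not it respects the capacities. Write $Y_e$ for its total traffic on $e$, put $Y(S)=\sum_{e\in S}Y_e$, and let $f(y)=Y(E)$. The solution is *balanced* if $Y_e\le c_e$ for all $e$.

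Throughout, $\lambda\ge1$ and $\alpha\ge2$. With the levels multiplied by $\alpha$, and allowed to exceed 1, the objective function $f^{\alpha\mathcal L,\mathcal E,\lambda}$ of [1] is

$$f_\alpha(y)=f(y)+(\lambda-1)\max_{S\subseteq E}\bigl(Y(S)-\alpha c(S)\bigr).\tag{1}$$

Fix a non-empty set $N_0\subseteq N$ of *destinations*. A matrix $D$ with zero diagonal is *admissible* if all its traffic goes to $N_0$ and it has a balanced solution. That solution has cost at most $K$. When $N_0=N$, the matrix $D(i,j)=c_{ij}$ cannot be served more cheaply. In that case $K$ is exactly the worst-case cost for an operator who knows the demand.

An *oblivious routing* $R$ assigns a probability distribution on simple paths from $s$ to $t$ to every $t\in N_0$ and $s\ne t$. Splitting each $D(s,t)$ accordingly gives a solution $R(D)$, whose traffic on $e$ we denote by $X_e$. Define

$$\rho(G)=\frac1K\,\min_R\ \max_{D\text{ admissible}}f_\alpha(R(D)).$$

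For $n\ge2$ and $1\le\kappa\le n$, let $\rho(n,\kappa,\alpha,\lambda)$ be the supremum of $\rho(G)$ over networks with at most $n$ nodes and at most $\kappa$ destinations.

## 3 Preliminaries

The first lemma is elementary. The next two serve the upper bound, and the last serves the main lower bound.

**Lemma 1.**

1. *If $D$ is admissible and $w_e\ge0$ are edge lengths, then $\sum_{s,t}D(s,t)\operatorname{dist}_w(s,t)\le\sum_ec_ew_e$.*
2. *We have $\frac12\le\rho(n,\kappa,\alpha,\lambda)\le\lambda$.*

*Proof.* 1) Decompose a balanced solution into paths and cycles.

2) A single link with one destination gives the lower bound. By 1) with $w=1$, minimum-hop routing has $f\le K$, and $f_\alpha\le\lambda f$ always. ∎

For the next two lemmas, $d$ is a metric on $N$ whose non-zero distances are at least 1, and $|N|\le n$. We write $H_i=1+\frac12+\dots+\frac1i$ and $H_0=0$.

Choose a uniformly random order on $N_0$. Independently, for each $j\ge0$, choose $r_j$ uniformly in $[2^{j-1},2^j)$. Let $\gamma_j(u)$ be the first node of $N_0$ within distance $r_j$ of $u$, or $\bot$ if there is none. Thus $\gamma_0(u)=u$ for $u\in N_0$, and $\gamma_0(u)=\bot$ otherwise. Put

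$$\Delta(u,v)=\sum_{j:\ \gamma_j(u)\ne\gamma_j(v)}2^j .$$

The following estimates are essentially those of [9, 10] and [11]. We include the short proofs.

**Lemma 2.** *Let $|N_0|\le\kappa$ and $T\ge1$.*

1. *For all $u,v$, we have $\mathbb E\,\Delta(u,v)\le2H_\kappa\,d(u,v)$.*
2. *If $t\in N_0$ and $2^j\ge4T\,d(s,t)$, then $\Pr[\gamma_j(s)=\gamma_j(t)]\ge\kappa^{-1/T}$.*

*Proof.* 1) Let $\delta=d(u,v)$, and let $n(r)$ count the destinations within distance $r$ of the set $\{u,v\}$. Fix $r_j=r$. Then $\gamma_j(u)=\gamma_j(v)$ if $n(r)=0$, or if the first of these $n(r)$ destinations is within $r-\delta$ of $\{u,v\}$. So the two differ with probability at most $H_{n(r)}-H_{n(r-\delta)}$. Therefore

$$\mathbb E\,\Delta(u,v)\le2\int_0^\infty\bigl(H_{n(r)}-H_{n(r-\delta)}\bigr)\,dr\le2\delta H_\kappa .$$

2) Now let $\delta=d(s,t)$, and let $n(r)$ count the destinations within distance $r$ of $t$. Given $r_j=r$, the probability is at least $n(r-\delta)/n(r+\delta)$, and both counts lie in $[1,\kappa]$. The mean of the logarithm of this ratio is at least $-2\delta\ln\kappa/2^{j-1}\ge-(\ln\kappa)/T$. Jensen's inequality gives the claim. ∎

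Let $\Omega$ be a finite probability space, and write $\|\phi\|$ for the mean of $|\phi|$ over $\Omega$. The symbol $\mathbb E$ will refer to random choices of routes, which are independent of $\Omega$. Suppose that $B\ge2$, and that we are given functions $W(u,v)=W(v,u)$ on $\Omega$ with

$$0\le W(u,v)\le B\,d(u,v),\qquad\|W(u,v)\|\le d(u,v).\tag{2}$$

A *route* is a sequence of nodes. Its *length* is the sum of $d$ over its steps. Its *profile* is the sum of $W$ over its steps, and is a function on $\Omega$.

**Lemma 3.** *Let $t\in N$, let $r=2^i$ with $i\ge1$, and let $U=\{u:d(u,t)\le r\}$. For each $u\in U$ there are a random route from $u$ to $t$ and a function $\phi_u$ on $\Omega$ with the following properties. The expected length is at most $4r$, the expected profile is pointwise at most $\phi_u$, and*

$$\|\phi_u\|\le4r,\qquad\|\phi_u-\phi_v\|\le A\,d(u,v)\qquad(u,v\in U),$$

*where $A=O\bigl(\min\{\ln n,\ \sqrt{\ln n}\,\ln^{3/2}B\}\bigr)$.*

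*Proof.* We give one construction for each term of the minimum.

For the first, define the $\gamma_j$ with $N$ in place of $N_0$. Use the route $\gamma_0(u),\dots,\gamma_{i-1}(u),t$, and let $\phi_u$ be its expected profile. The step leaving $\gamma_j(u)$ has length at most $3\cdot2^j$. It is the same for $u$ and $v$ unless $\gamma_j$ or $\gamma_{j+1}$ differs on them. Hence $\|\phi_u-\phi_v\|\le9\,\mathbb E\,\Delta(u,v)\le18H_n\,d(u,v)$.

For the second, divide $d$ and $W$ by $r$, so that $r=1$. Put $J=\lceil\log_2B\rceil$ and $\Lambda=\ln(1+2^{J+1}B)$. Let $\nu$ be a distribution on sequences $(v_1,\dots,v_J)\in U^J$, with marginals $\nu_j$, and put $v_0=t$. Define

$$m_j=2^j\,\mathbb E_\nu\,d(u,v_j),\qquad\xi_j=2^j\,\mathbb E_\nu W(v_{j-1},v_j),$$

$$I(\nu_j)=1+\frac1{\ln n}\sum_{w\in U}\nu_j(w)\ln\nu_j(w),\qquad\Psi(\xi)=\frac1\Lambda\bigl\|(1+\xi)\ln(1+\xi)\bigr\|.$$

By (2), $\xi_j\le2^{J+1}B$ and $\|\xi_j\|\le2m_{j-1}+m_j$. Also $0\le I\le1$ and $0\le\Psi(\xi_j)\le1+\|\xi_j\|$. Let $\nu^u$ minimise

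$$F_u(\nu)=\sum_{j=1}^J4^{-j}\bigl(5m_j+I(\nu_j)+\Psi(\xi_j)\bigr).$$

We claim that $m_j\le1$ at this minimiser. This holds for $j=0$. Assume it for $j-1$, and replace $v_j,\dots,v_J$ by $u$. The terms of index below $j$ do not change. The other terms summed to at least $5\cdot4^{-j}m_j$ before the replacement. Afterwards they sum to at most $4^{-j}(\frac43+3)$. Minimality proves the claim, and so $\|\xi_j\|\le3$.

Use the route $u,v_J,\dots,v_1,t$, drawn from $\nu^u$. Its expected length is at most $2^{-J}+3\sum_j2^{-j}\le4$. Its first step has expected profile at most $B2^{-J}\le1$. We may therefore take

$$\phi_u=1+\sum_{j=1}^J2^{-j}\xi_j(\nu^u),$$

and $\|\phi_u\|\le4$.

It remains to compare two nodes $u,v$ at distance $\delta$. Put

$$a_j=\sum_w|\nu_j^u(w)-\nu_j^v(w)|,\qquad b_j=\|\xi_j(\nu^u)-\xi_j(\nu^v)\|.$$

Parametrise the segment from $\nu^u$ to $\nu^v$ by $[0,1]$. Along it $\|1+\xi_j\|\le4$. By the Cauchy–Schwarz inequality, the second derivatives of $F_u$ and $F_v$ in its interior are at least

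$$Q=\sum_j4^{-j}\Bigl(\frac{a_j^2}{\ln n}+\frac{b_j^2}{4\Lambda}\Bigr).$$

Each function is minimal at one end of the segment, so it is larger by at least $Q/2$ at the other end. When we add these two inequalities, the terms in $I$ and $\Psi$ cancel. Since $|d(u,w)-d(v,w)|\le\delta$, we obtain

$$Q\le5\delta\sum_j2^{-j}a_j\le\sum_j4^{-j}\frac{a_j^2}{\ln n}+\frac{25}4J\delta^2\ln n .$$

Thus $\sum_j4^{-j}b_j^2\le25J\Lambda\delta^2\ln n$. A further use of Cauchy–Schwarz gives

$$\|\phi_u-\phi_v\|\le\sum_j2^{-j}b_j\le5J\sqrt{\Lambda\ln n}\;\delta .$$

Both $J$ and $\Lambda$ are $O(\ln B)$. ∎

Now let $\mathbb F$ be the field with $q$ elements, and let $b\ge2$. We call the points of $\mathbb F^b$ *types*. The $bq$ hyperplanes $\Pi=\{x:x_i=a\}$, with $1\le i\le b$ and $a\in\mathbb F$, are called *layers*. Each type lies in $b$ layers.

**Lemma 4.** *For every integer $L\ge1$ there is a group $\Gamma$ of order $q^{O(b^2L)}$, acting on a finite set $\mathcal X\supseteq\mathbb F^b$, with a subgroup $\Gamma_\Pi$ for each layer, such that:*

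1. *$\Gamma_\Pi$ preserves $\Pi$ and acts simply transitively on it.*
2. *Let $x$ be a type, and let $g$ be a product of at most $L$ elements of subgroups $\Gamma_\Pi$ with $x\notin\Pi$. If $gx$ is a type, then $gx=x$.*

*Proof.* Let $\mathcal R=\mathbb F[\tau]/(\tau^{3bL+1})$ and $\mathcal X=\mathbb F^b\times\mathcal R^2$. Identify the type $x$ with $(x,0,0)$. For $\Pi=\{x_i=a\}$ put $p_\Pi=\tau^i+a$. These polynomials are distinct and have degree at most $b$.

For $v\in\mathbb F^b$ with $v_i=0$, put $\hat v=\sum_{l=1}^bv_l\tau^{b+l}$ and define

$$g_{\Pi,v}(x,\xi,\zeta)=(x+v,\ \xi+\mu,\ \zeta+p_\Pi\mu),\qquad\mu=\hat v\,(x_i-a+\zeta-p_\Pi\xi).$$

This map preserves $x_i$ and $\zeta-p_\Pi\xi$. Hence $g_{\Pi,v}\,g_{\Pi,v'}=g_{\Pi,v+v'}$, and these maps form a group $\Gamma_\Pi$. On $\Pi$ we have $\mu=0$, which proves 1).

Let $\Gamma$ be the group generated by all the $\Gamma_\Pi$. Each element has the form $(x,\omega)\mapsto(x+v,\ M_1\omega+M_2x+\omega_0)$, where $\omega_0\in\mathcal R^2$ and $M_1,M_2$ are matrices over $\mathcal R$. So $|\Gamma|\le q^b|\mathcal R|^{2b+6}$.

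Part 2) is a ping-pong argument on degrees. Merge adjacent factors from the same subgroup and delete identity factors, for as long as possible. If nothing remains, then $gx=x$. Otherwise we apply $g_{\Pi_1,v_1},\dots,g_{\Pi_r,v_r}$ in turn, where $1\le r\le L$, every $v_l\ne0$, and consecutive layers differ. Computing in $\mathbb F[\tau]$, the successive values of $\mu$ are

$$\mu_l=\hat v_l\Bigl(e_l+\sum_{l'<l}(p_{\Pi_{l'}}-p_{\Pi_l})\,\mu_{l'}\Bigr),\qquad e_l\in\mathbb F .$$

Since $x\notin\Pi_1$, we have $e_1\ne0$, so $b<\deg\mu_1\le2b$. We claim that

$$\deg\mu_{l-1}+b<\deg\mu_l\le\deg\mu_{l-1}+3b\qquad(l\ge2).$$

The term $l'=l-1$ in the bracket has degree between $\deg\mu_{l-1}$ and $\deg\mu_{l-1}+b$. By induction, every other term has degree below $\deg\mu_{l-1}$. The claim follows because $b<\deg\hat v_l\le2b$.

The final value $\xi=\sum_l\mu_l$ is therefore a non-zero polynomial of degree at most $3bL$. It remains non-zero in $\mathcal R$, so $gx$ is not a type. ∎

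## 4 The results

We begin with the networks in which the guarantee of minimum-hop routing cannot be improved.

**Theorem 1.** *For every $0<\eta<1$ there is a constant $C_\eta$ with the following property. For every $\alpha\ge2$ and every integer $T\ge1$, there is a symmetric network $G$ with at most $\alpha^{C_\eta T}$ nodes, all of them destinations, and with all $c_e=1$, such that*

$$\rho(G)\ge(1-\eta)\min\{\lambda,T\}\qquad\text{for every }\lambda\ge1 .$$

*If $T\ge C_\eta\alpha$, then $\rho(G)\ge(1-\eta)\lambda$ for every $\lambda\ge1$.*

*Proof.* Put $b=\lceil3/\eta\rceil$ and $L=3T+3$. Let $q$ be a power of 2 with $b\alpha\le q<2b\alpha$, and take $\Gamma$ from Lemma 4.

*The network.* We first define an undirected graph $G_0$ with loops. Its nodes are the *hosts* $g\in\Gamma$ and the *routers* $(\Pi,g\Gamma_\Pi)$. For every layer $\Pi$, the host $g$ is joined to the router $(\Pi,g\Gamma_\Pi)$. This router also has one loop for each point of $g\Pi\subseteq\mathcal X$, labelled by that point. By part 1) of Lemma 4, the set $g\Pi$ depends only on the coset.

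At most $q^b$ edges and loops meet any node. Hence $G_0$ has $q^{O(b^2L)}$ walks of at most $L$ steps. Let $2^h$ be the least power of 2 exceeding this number. There is a map $\chi:\mathcal X\to\mathbb Z_2^h$ with the following property:

> (∗) If some label occurs an odd number of times on a walk of at most $L$ steps, then the values of $\chi$ on the labels of the walk have non-zero sum.

Indeed, a random map fails for a given walk with probability $2^{-h}$.

Take one copy of $G_0$, without its loops, for each $\omega\in\mathbb Z_2^h$. For each loop at a router $v$ with label $p$, and each $\omega$, join $(v,\omega)$ to $(v,\omega+\chi(p))$. By (∗), these are links between distinct nodes, and different labels at $v$ give different links. Let $G$ be a connected component of the result, with $c_e=1$ in both directions on every link. It has at most $q^{O(b^2L)}\le\alpha^{C_\eta T}$ nodes, and we may assume $C_\eta\ge2b^2$. Each edge belongs to the layer of the routers it touches.

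*The requests.* For each host $(g,\omega)$ of $G$ and each type $x$, there is a *request* of type $x$ from $(g,\omega)$ to $(g,\omega+\chi(gx))$. Applying (∗) to walks of three and six steps shows that different requests are different ordered pairs of distinct nodes.

The $b$ layers containing $x$ are the *own* layers of the request. In each own layer $\Pi$, the request has a path of three edges: to the router $(\Pi,g\Gamma_\Pi)$, along the edge labelled $gx$, and back to a host.

Fix $\Pi$ and $x\in\Pi$. These paths, taken over all requests of type $x$, use every directed edge of layer $\Pi$ exactly once. This is clear for edges at hosts, since each host sends one such request and receives one. An edge labelled $p$ is used once because exactly one $g$ in the coset satisfies $gx=p$. In particular, all layers have the same number of edges.

*Short paths.* We claim that any path serving a request with fewer than $3T$ edges has at least three edges in own layers.

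Project the path to a closed walk at $g$ in $G_0$. The values of $\chi$ on its labels sum to $\chi(gx)$. Append a three-step closed walk through a loop labelled $gx$. The sum is now zero, so by (∗) the label $gx$ occurs on the original path.

Cut the path at its hosts. Each segment lies in one layer $\Pi$, has at least two edges, and multiplies the group element on the right by an element of $\Gamma_\Pi$. Consider a segment containing the label $gx$. Let it lie in layer $\Pi$ and run from $g'$ to $g''$. It has at least three edges, so we may assume that $\Pi$ is not an own layer.

We have $gx\in g'\Pi=g''\Pi$. Thus $g'^{-1}gx$ and $g''^{-1}gx$ are types in $\Pi$, and both differ from $x$. The element $g'^{-1}g$ is a product with one factor from the subgroup of each earlier segment. By part 2) of Lemma 4, some earlier segment lies in an own layer. The same argument for $g''^{-1}g$ gives a later segment in an own layer. These two segments have at least four edges, which proves the claim.

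*The demands.* For $z\in\mathbb F^b$, call a request *active* if its type $x$ differs from $z$ in exactly one coordinate. Let $D_z$ give demand 1 to each active request. Let $S_z$ consist of the edges in the $b$ layers containing $z$, so that $c(S_z)=K/q$.

An active request has exactly one own layer that avoids $z$. Route it along its three-edge path in that layer. Every layer avoiding $z$ then serves exactly one type. Hence each edge outside $S_z$ carries one unit, and the edges of $S_z$ carry nothing. So $D_z$ is admissible, and its total demand is $(1-1/q)K/3$.

*The cost.* Since $f_\alpha$ is non-decreasing in $\lambda$ and $bq\le C_\eta\alpha$, it suffices to prove $\rho(G)\ge(1-\eta)\lambda$ when $\lambda\le T$ or $T\ge bq$.

Choose $z$ uniformly, and condition on a given request being active. Each own layer contains $z$ with probability $1-1/b$. Each other layer contains $z$ with probability $1/(b(q-1))$. Consequently, for any fixed path $P$ serving the request, the conditional mean of

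$$|P|+(\lambda-1)\,|P\cap S_z|$$

is at least $3\lambda(1-1/b)$. For $|P|<3T$ this follows from the claim. For $|P|\ge3T$ and $\lambda\le T$, the first term suffices. For $|P|\ge3T\ge3bq$, the mean of $|P\cap S_z|$ is at least 3.

The paths of an oblivious routing $R$ do not depend on $z$. Sum over the requests and take $S=S_z$ in (1). The mean of $f_\alpha(R(D_z))$ is at least

$$\lambda\Bigl(1-\frac1b\Bigr)\Bigl(1-\frac1q\Bigr)K-\frac{\lambda\alpha K}{q}\ \ge\ \Bigl(1-\frac3b\Bigr)\lambda K\ \ge\ (1-\eta)\lambda K .\qquad∎$$

The next theorem gives the matching routing.

**Theorem 2.** *There is an absolute constant $C$ such that $\rho(n,\kappa,\alpha,\lambda)\le160\,T$ for every real $T\ge1$ satisfying*

$$\alpha\ge C\kappa^{1/T}\Bigl(\ln\kappa+\min\bigl\{\ln n,\ \sqrt{\ln n}\,\ln^{3/2}(\lambda\alpha)\bigr\}\Bigr).\tag{3}$$

*Proof.* By (1), it is enough to find $R$ such that

$$X(E)+\lambda\bigl(X(S)-\alpha c(S)\bigr)\le160\,TK\tag{4}$$

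for every admissible $D$ and every $S\subseteq E$. The admissible matrices form a polytope, and we need consider only its vertices. Let $\Omega$ be the resulting finite set of pairs $(D,S)$.

The left side of (4) is affine in $R$. By the minimax theorem, we may fix a distribution on $\Omega$ and look for an $R$ that satisfies (4) on average. We may also use walks, since shortening them to simple paths only helps.

Put $M=\lambda\alpha/(320T)$. Let $W_e$ be the function on $\Omega$ that equals $M$ when $e\in S$ or $\bar e\in S$, and 0 otherwise. Give $e$ the length $d_e=1+\|W_e\|$. By symmetry,

$$\sum_ec_ed_e\le K+2M\,\|c(S)\|.\tag{5}$$

Let $d$ be the shortest-path metric. For each pair of nodes fix a shortest path, used in both directions, and let $W(u,v)$ be the sum of $W_e$ along it. Then (2) holds with $B=\lambda\alpha$. A route becomes a walk by following these paths.

*The routes.* Draw the maps $\gamma_j$ of Lemma 2. Let $i(u)$ be the least $j$ with $\gamma_j(u)\ne\bot$, and call $(i(u),\gamma_{i(u)}(u))$ the *anchor* of $u$. For each possible anchor $(i,a)$ with $i\ge1$, fix in advance the routes and functions of Lemma 3 for the root $a$ and the radius $2^i$. For $u\notin N_0$, let $\Phi_u$ be the function $\phi_u$ belonging to its anchor. For $u\in N_0$, put $\Phi_u=0$.

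Given $t\in N_0$ and $s\ne t$, let $j^*$ be the least $j$ with $\gamma_j(s)=\gamma_j(t)$. Then $j^*\ge i(s)$. If $s\notin N_0$, the route first goes to $\gamma_{i(s)}(s)$ as in Lemma 3. In all cases it continues through

$$\gamma_{i(s)}(s),\ \dots,\ \gamma_{j^*}(s)=\gamma_{j^*}(t),\ \dots,\ \gamma_0(t)=t .\tag{6}$$

A step between levels $j$ and $j+1$ has length at most $3\cdot2^j$. Given the maps $\gamma_j$, the expected length of the whole route is therefore at most $10\cdot2^{j^*}$.

The routing $R$ uses this route *conditioned on the event* $2^{j^*}\le8T\,d(s,t)$. By Lemma 2, the event has probability at least $\kappa^{-1/T}$. Since $d_e\ge1$, Lemma 1 gives

$$X(E)\le80T\sum_{s,t}D(s,t)\,d(s,t)\le80T\sum_ec_ed_e.\tag{7}$$

*The traffic on $S$.* Put $\psi_{j,u}=W(\gamma_j(u),\gamma_{j+1}(u))$, or 0 if $\gamma_j(u)=\bot$. For $e=(u,v)$ define the following function on $\Omega$:

$$w_e=|\Phi_u-\Phi_v|+{\sum_j}'\,(\psi_{j,u}+\psi_{j,v}).$$

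The sum is over those $j$ for which the pair $(\gamma_j,\gamma_{j+1})$ differs on $u$ and $v$.

Let $P$ be any path from $s$ to $t$. Since $\Phi_t=0$, the first terms add up to at least $\Phi_s$ along $P$. For every $j<j^*$, the pair $(\gamma_j,\gamma_{j+1})$ changes somewhere on $P$. Its first change contributes $\psi_{j,s}$, and its last change contributes $\psi_{j,t}$. These terms cover all the steps in (6). Given the maps $\gamma_j$, the expected profile of the route is thus pointwise at most $\sum_{e\in P}w_e$.

Conditioning increases the expectation of a non-negative quantity by a factor of at most $\kappa^{1/T}$. So at each point of $\Omega$, the expected profile under $R$ is at most $\kappa^{1/T}$ times the distance from $s$ to $t$ for the lengths $\mathbb E\,w_e$. Lemma 1 now gives, pointwise,

$$M\,X(S)\le\kappa^{1/T}\sum_ec_e\,\mathbb E\,w_e.\tag{8}$$

We next bound $\|w_e\|$. The sum over $j$ has norm at most $9\Delta(u,v)$. If $u$ and $v$ have the same anchor, then neither is a destination, and $\|\Phi_u-\Phi_v\|\le A\,d_e$. Otherwise put $i=\max\{i(u),i(v)\}$. One of $\gamma_i,\gamma_{i-1}$ differs on $u$ and $v$, so

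$$\|\Phi_u-\Phi_v\|\le8\cdot2^i\le16\Delta(u,v).$$

By Lemma 2 and (3), with $C$ large enough,

$$\kappa^{1/T}\,\mathbb E\|w_e\|\le\kappa^{1/T}(A+50H_\kappa)\,d_e\le\frac{\alpha d_e}4 .$$

Hence (8) gives $\lambda\|X(S)\|\le80T\sum_ec_ed_e$. Together with (5) and (7), this bounds the mean of the left side of (4) by

$$160T\bigl(K+2M\|c(S)\|\bigr)-\lambda\alpha\|c(S)\|=160\,TK .\qquad∎$$

Condition (3) depends on $n$ even when there is only one destination. This dependence cannot be removed.

**Theorem 3.** *There is a constant $c_0>0$ such that $\rho(n,1,\alpha,\lambda)\ge\lambda/4$ whenever $n$ is large and $\alpha\le c_0\sqrt{\ln n/\ln\ln n}$.*

*Proof.* We use two estimates from [15, Chapter VII]. If $\theta\to\infty$, $\theta=o(p^{1/6})$ and $r=(p-\theta\sqrt p)/2+O(1)$, then

$$2^{-p}\binom pr\sim\sqrt{\frac2{\pi p}}\,e^{-\theta^2/2},\qquad2^{-p}\sum_{i\le r}\binom pi\sim\frac{e^{-\theta^2/2}}{\theta\sqrt{2\pi}}.\tag{9}$$

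Let $p=\lfloor\frac12\log_2n\rfloor$, and define $\theta>0$ by $e^{-\theta^2/2}=60\,\theta^2/\sqrt p$. Then $\theta\sim\sqrt{\ln p}$. Put

$$r=\Bigl\lfloor\frac{p-\theta\sqrt p}2\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac p{20\theta^2}\Bigr\rfloor,\qquad n_1=\sum_{i=r}^{p-r}\binom pi\sim2^p .$$

Take the hypercube $\{0,1\}^p$, with $c_e=1/\bigl(p\binom{p-1}r\bigr)$ on its edges. Join each cube node to a new node $t$, the only destination, by a private path of $h$ links with $c_e=1/n_1$. There are at most $n$ nodes.

The private paths contribute $(2+o(1))h$ to $K$. By (9), the cube contributes $(\sqrt{2\pi}/3+o(1))h$. Thus $K\le3h$ for large $n$. We say that a cube node *owns* its outgoing cube edges and all the edges of its private path.

For a cube node $z$, let $D_z$ spread one unit of demand evenly over the sphere of radius $r$ about $z$. Send this traffic outwards, evenly from each sphere to the next. Let every node at distance $r,\dots,p-r$ from $z$ deliver $1/n_1$ to $t$. For $r\le i<p-r$, there are $p\binom{p-1}i\ge p\binom{p-1}r$ edges from sphere $i$ to sphere $i+1$. So this solution is balanced, and $D_z$ is admissible.

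Let $S_z$ consist of the edges owned by nodes within distance $r+\sqrt p/\theta$ of $z$. By (9), applied with $\theta-2/\theta$, we have $c(S_z)=O(\theta/\sqrt p)\,K$. For $c_0$ small enough it follows that $\alpha c(S_z)\le0.15h$.

Choose $z$ uniformly, and condition on a given node $s$ being a source. Then $z$ is uniform on the sphere of radius $r$ about $s$. Any simple path from $s$ to $t$ has at least $h$ edges. Each of its first $h$ edges is owned by a node $s'$ at some distance $i\le h$ from $s$.

The distance from $s'$ to $z$ is $r+Z$, where $(i-Z)/2$ is hypergeometric. The variable $Z$ has mean $i(1-2r/p)$ and variance at most $i$. Its second moment is therefore at most $(\frac1{20}+\frac1{400}+o(1))\,p/\theta^2$. By Markov's inequality, the edge lies in $S_z$ with probability at least $0.9$.

By (1), every oblivious routing has mean cost at least

$$h+(\lambda-1)(0.9-0.15)h\ \ge\ \tfrac34\lambda h\ \ge\ \lambda K/4 .\qquad∎$$

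The three theorems combine as follows.

**Corollary 1.** *Fix $0<\eta<1$, let $n$ be large, and put $\alpha_*=\sqrt{\ln n}+\ln\kappa$. Then*

$$\rho(n,\kappa,\alpha,\lambda)=\Theta\bigl(\min\{\lambda,\ 1+\log_\alpha\kappa\}\bigr)$$

*in each of these cases:*

1. *$\alpha\ge(\ln n)^{1+\eta}$, with $\kappa$ and $\lambda$ arbitrary;*
2. *$\alpha\ge\alpha_*^{1+\eta}$ and $\lambda\le(\ln n)^{1/\eta}$;*
3. *$\kappa=n$ and $\lambda\le\ln n/\ln\ln n$, with $\alpha\ge2$ arbitrary.*

*If $\alpha\le\alpha_*^{1-\eta}$, then $\rho(n,\kappa,\alpha,\lambda)=\Theta(\lambda)$. The implied constants depend only on $\eta$.*

*Proof.* For the lower bound, apply Theorem 1 with parameter $\frac12$ and $T=\lfloor(\log_\alpha\kappa)/C_{1/2}\rfloor$. If this $T$ is zero, use Lemma 1 instead.

The upper bound $\lambda$ is also in Lemma 1. In cases 1) and 2), the bracket in (3), multiplied by $C$, is at most $\alpha^{1-\eta'}$, where $\eta'=\eta/(2+2\eta)$. So Theorem 2 applies with $T=\max\{1,(\log_\alpha\kappa)/\eta'\}$. In case 3), either $\alpha\ge\ln^2n$ and case 1) applies, or $\log_\alpha n\ge\lambda/2$.

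The last assertion follows from Theorem 3 when $\ln\kappa\le\sqrt{\ln n}$. Otherwise $\kappa$ is large and $\alpha\le(2\ln\kappa)^{1-\eta}$. The value of $T$ chosen for the lower bound then exceeds $C_{1/2}\alpha$, and the second part of Theorem 1 applies. ∎

**Corollary 2.** *For every $0<\eta<1$ there are constants $c',C'>0$ such that:*

1. *If $2\le\alpha\le n^{c'/\lambda}$, then $\rho(n,n,\alpha,\lambda)\ge(1-\eta)\lambda$.*
2. *If $\lambda\ge C'$ and $\alpha\ge C'n^{C'/\lambda}\ln n$, then $\rho(n,n,\alpha,\lambda)\le\eta\lambda$.*

*Proof.* Take $T=\lceil\lambda\rceil$ in Theorem 1, and $T=\eta\lambda/160$ in Theorem 2. ∎

One might hope to replace the network of Theorem 1 by a graph of large girth $g$, with demands between neighbours. There, however, a balanced solution must send all demand in excess of $c_e$ along paths of at least $g-1$ edges. Direct routing therefore has total overload at most $K/(g-1)$, and costs at most $(1+\lambda/(g-1))K$. Lemma 4 avoids this loss. The operator who knows the demand uses only three-edge paths, while the operator who does not must choose between a long detour and a layer that is almost certainly overloaded.

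The informed operator pays at most $K$, so our lower bounds also hold for the competitive ratio taken demand by demand. Theorem 2 makes no such claim, since it bounds only the worst-case cost. It is also an existence result, and we have not given an efficient algorithm. Finally, Corollary 1 leaves open the behaviour for $\alpha$ close to $\alpha_*$, and for larger slopes it leaves open the range between $\alpha_*$ and about $\ln n$.
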